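# The Gass–Saaty Parametric Cost LP Algorithm under Discrete Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed analyses of the Gass–Saaty algorithm have used continuous noise, which removes all degeneracy. Here each coefficient of an $n\times d$ constraint matrix is perturbed by only $B$ random bits. Suppose that $n$ and the ratio of the coefficients to the noise are polynomially bounded in $d$, and that the right-hand side and the objective functions are fixed in advance. We show that, with high probability, the algorithm with lexicographic tie-breaking makes at most $d^{O(1+(\log d)/B)}$ pivots. When $n\ge d^{1+\gamma}$ for a fixed $\gamma>0$ and $B\le(\gamma/9)\log_2 d$, there are instances that with high probability require $d^{\Omega((\log d)/B)}$ pivots, however ties are broken. In this range of $n$, one bit of noise therefore yields complexity $n^{\Theta(\log n)}$, and a polynomial bound holds precisely when $B=\Omega(\log n)$.

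## Introduction

Let $P=\{x\in\mathbb R^d:Ax\le b\}$ be defined by $n$ inequalities, and let $f$ and $g$ be linear functionals. The Gass–Saaty algorithm [9], also called the shadow vertex algorithm, pivots through bases that are optimal for
$$f_\mu=(1-\mu)f+\mu g$$
as $\mu$ grows from $0$ to $1$. It may take exponentially many steps [13], but it is polynomial on the average in several models [1], [6].

Klee and Kleinschmidt [11] showed that the nondegeneracy assumed in those analyses is not needed for termination. If the line through $f$ and $g$ is in general position, no degeneracy of the constraints can cause cycling. They also remarked that nondegeneracy is sometimes assumed for deeper reasons. We ask whether the polynomial bounds survive when the randomness is too coarse to remove degeneracy.

The natural setting is smoothed analysis. Spielman and Teng [16] proved a polynomial bound for an arbitrary program perturbed by Gaussian noise, and the bound has been improved in [20], [7], [10], and [4]. In [3] only the right-hand side and the variable bounds are perturbed, again continuously, and the program is solved to within tolerances. Tao and Vu [17, Section 4], crediting Spielman, posed the problem of smoothed analysis with discrete noise. They settled it for the condition number, and singled out the simplex method as a case in which that does not suffice. A recent preprint [23] shows that logarithmically many random bits per entry make semidefinite feasibility tractable. We know of no earlier smoothed bound on pivots under discrete noise, in either direction.

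Let each entry of $A$ receive independent noise, uniform on $2^B$ equally spaced points of $[-\sigma,\sigma]$. Assume that $n$ and the ratio of the entries to $\sigma$ are at most $d^\kappa$ for a fixed $\kappa$, and that $b$, $f$, and $g$ are chosen before the noise, with $f$ and $g$ linearly independent. With $\ell=\lceil(\log_2d)/B\rceil$, the following hold with probability tending to $1$:

- (a) with lexicographic tie-breaking, the algorithm makes at most $d^{O(\ell)}$ pivots (Theorem 6.1);
- (b) a perturbed linear program can be solved exactly, without a given starting basis, in $d^{O(\ell)}$ pivots (Theorem 6.2);
- (c) if $n\ge d^{1+\gamma}$ and $B\le(\gamma/9)\log_2d$, there are data for which every run visits $d^{\Omega(\ell)}$ vertices (Theorem 7.1).

Thus the Spielman–Teng shadow bound is false for $\pm\sigma$ noise, and the correct bound is quasi-polynomial. The obstruction comes from degenerate vertices having $O(\ell)$ nonzero coordinates, and the proof of (a) shows that nothing worse occurs. Our upper bounds hold with high probability, and we do not bound expectations. The implied constants in the exponents depend on $\kappa$ and $\gamma$ and are not optimized.

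For (a), we set aside the $O(\ell)$ largest coordinates of a vertex and sort the bases into $d^{O(\ell)}$ types. We then show that the remaining coordinates, and also the dual multipliers, have little arithmetic structure. This turns coarse noise into fine noise, which confines each type to a set of approximate dimension $O(\ell)$.

Several tools come from elsewhere. The separate treatment of nearly sparse and of structured vectors follows [17] and [15]. Lemma 2.2 is a variant of the inverse Littlewood–Offord theorems [17], [14], and it uses the pigeonholing of scales from [18]. Lemma 2.4 is a geometric relative of the isolation lemmas of [12] and [5].

The sections are these: 1. Perturbed polyhedra and their exposed bases; 2. Sums with random signs; 3. Types of exposed bases; 4. Structure of vertices and multipliers; 5. Counting the exposed bases; 6. Computational aspects; 7. An example with many pivots.

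## 1. Perturbed Polyhedra and Their Exposed Bases

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm. Functionals are identified with vectors. The rows of $A$ are $a_1,\dots,a_n$, and $A_J$ consists of the rows indexed by $J$. A *sign* is a random variable uniform on $\{-1,1\}$. Our standing hypotheses, in which $\kappa$ and $B$ are positive integers and $\sigma>0$, are as follows.

**SH1:** *$d\le n\le d^\kappa$, and $\bar A$ is a real $n\times d$ matrix with entries of absolute value at most $d^\kappa\sigma$.*

**SH2:** *$a_{il}=\bar a_{il}+\sigma\sum_{j=1}^B2^{-j}\omega_{ilj}$, where the $\omega_{ilj}$ are independent signs.*

**SH3:** *The vector $b$ and the linearly independent functionals $f$ and $g$ do not depend on the signs.*

Let $E$ be the plane spanned by $f$ and $g$. A *basis* is a set $I$ of $d$ indices whose rows are linearly independent. It is *feasible* if the solution $x_I$ of $A_Ix=b_I$ lies in $P$. A feasible basis is *exposed* if there is a *multiplier* $y$ with
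$$y\ge0,\qquad \|y\|_1=1,\qquad \operatorname{supp}y\subset I,\qquad A^Ty\in E .$$
Every basis visited by the algorithm is exposed. So is some basis of each vertex that maximizes a nonzero member of $E$.

**Theorem 1.1.** *For each $\kappa$ there are $C$ and $d_0$ with the following property. If SH1–SH3 hold, $d\ge d_0$, and $\ell=\lceil(\log d)/B\rceil$, then with probability at least $1-d^{-\kappa}$:*

- (i) *at most $d^{C\ell}$ exposed bases $I$ are such that $x_I$ has more than $16\kappa\ell$ nonzero coordinates;*
- (ii) *at most $d^{C\ell}$ vertices of $P$ maximize a nonzero member of $E$.*

Part (ii) follows from (i) after enlarging $C$. Indeed, a vertex with $s$ nonzero coordinates is determined by its support and $s$ rows, so only $d^{O(\ell)}$ vertices have $s\le16\kappa\ell$. The proof of (i) occupies Sections 2–5, where the following conventions are in force.

Constants depend only on $\kappa$ and on previously chosen constants, and $d$ is sufficiently large. By conditioning on the later signs we may assume $B\le\log d$, which at most doubles $\ell$. Put $K=2^B$, so that $d\le K^\ell\le d^2$. Multiply $A$ and $b$ by $K/\sigma$. The noise in an entry is then a sum of independent signs with weights $1,2,\dots,K/2$, and is uniform on the odd integers between $-K$ and $K$. The sign of weight $1$ is called the *lowest sign*. Put
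$$M=d^{\kappa+3},\qquad k=8\kappa\ell .$$
Then $n\le M$ and $\|a_i\|\le\|a_i\|_1\le M$. An exposed basis is *dense* if $x_I$ has more than $k$ nonzero coordinates. It suffices to count the dense bases. An event is *overwhelmingly likely* if it fails with probability $O(e^{-\sqrt d})$.

## 2. Sums with Random Signs

For a vector $v$, independent signs $\omega_i$, and $\delta>0$, define
$$Q(v,\delta)=\sup_t\ \Pr\Big(\Big|\sum\omega_iv_i-t\Big|\le\delta\Big).$$
This quantity cannot increase when entries are appended to $v$. Two classical facts are needed.

- (E) If at least $t\ge1$ entries of $v$ exceed $\delta$ in absolute value, then $Q(v,\delta)\le\min(1/2,t^{-1/2})$ (Erdős [8]).
- (C) Each $D$-dimensional subspace of $\mathbb R^d$ has a basis that restricts to the identity matrix on some $D$ coordinates and has all entries in $[-1,1]$. (Choose a largest minor and apply Cramer's rule.)

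Numbers $v_1,\dots,v_m$ are *$\delta$-dissociated* if $|\sum c_iv_i|>\delta$ for every nonzero integer vector $c$ with all $|c_i|<K$. If they are multiplied by $m$ independent copies of the noise and added, the $K^m$ possible sums are more than $2\delta$ apart. Hence
$$\text{the sum lies in any given interval of length }2\delta\text{ with probability at most }K^{-m}.\tag{1}$$

**Lemma 2.1.** *Let $\alpha$ be a constant positive integer and $d^{-O(1)}\le\delta\le1$. There is a family of $\exp(O(\log^2d))$ sets $V\subset\mathbb R$, each of size at most $d^{4\alpha}$, with the following property. If $v\in[-1,1]^N$ does not have $\alpha\ell$ entries that are $\delta$-dissociated, then all its entries are within $2\delta$ of one set $V$ of the family.*

*Proof.* Put $m=\alpha\ell$ and take a maximal dissociated collection $u_1,u_2,\dots$ of entries. Each entry is within $\delta$ of a number $\sum c_iu_i/c$, where $|c_i|<K$ and $1\le c<K$ are integers. There are at most $K^{2m}\le d^{4\alpha}$ such numbers. Now round the $u_i$ to multiples of $\delta/(mK)$. □

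The next lemma improves this description. It makes the number of possible values smaller than the reciprocal of the concentration produced by a few of the entries.

**Lemma 2.2.** *For each positive integer $\alpha$ there are a constant $\alpha'$ and a family of at most $\exp(d^{1/4})$ triples $(\delta,w,V)$ as follows. In each triple, $d^{-\alpha'}\le\delta\le d^{-\alpha}$, the vector $w$ has at most $d^{1/5}$ entries, all in $[-1,1]$, and $V$ is a nonempty set of reals with*
$$|V|\,Q(w,\delta)\le d^{-1/20}.\tag{2}$$
*Suppose that $v\in[-1,1]^N$ has at least $d^{1/5}$ entries of absolute value at least $d^{-\alpha}$, but does not have $\alpha\ell$ entries that are $d^{-\alpha'}$-dissociated. Then there are a triple of the family, a set $J$ of positions, and a vector $v'$ such that*
$$\|v'-v\|_\infty\le\delta d^{-\alpha},\qquad v'_J=w,\qquad v'_i\in V\quad(i\notin J).$$

*Proof.* Put $\delta_j=d^{-(\alpha+1)(j+1)}$ and $j^*=100(4\alpha+1)$, and define $\alpha'$ by $d^{-\alpha'}=\delta_{j^*+1}$. Round $v$ toward zero to a vector $u$ of multiples of $d^{-\alpha'}$. With $t=\lfloor d^{1/5}/2\rfloor$, let
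$$\rho_j=\min\{Q(u_J,\delta_j):|J|\le t\}.$$
The $\rho_j$ are nonincreasing, and $\rho_0\le2d^{-1/10}$ by (E).

If $\rho_{j^*}\le d^{-4\alpha-1}$, take $\delta=\delta_{j^*}$, take $J$ attaining $\rho_{j^*}$, and put $w=u_J$. Lemma 2.1, applied to $v$ at scale $d^{-\alpha'}$, supplies $V$.

Otherwise some $j<j^*$ has $\rho_{j+1}\ge d^{-1/100}\rho_j$. Put $h=\delta_{j+1}$. Let $\varphi_J$ be the density of $\sum_{i\in J}\omega_iu_i$ plus an independent variable uniform on $[-h,h]$. The sum of two such uniform variables has density at least $1/(4h)$ on $[-h,h]$. Therefore, for disjoint $J$ and $J'$,
$$Q(u_{J\cup J'},h)\le4h\,\|\varphi_J*\varphi_{J'}\|_\infty\le4h\,\|\varphi_J\|_2\|\varphi_{J'}\|_2 .\tag{3}$$
Taking $J'=\emptyset$ shows that $\|\varphi_J\|_2^2\ge\frac14\rho_{j^*}^2\|\varphi_\emptyset\|_2^2$ whenever $|J|\le t$.

Put $R=d^{0.09}$. Starting from the empty set, keep adjoining positions that multiply $\|\varphi_J\|_2^2$ by at most $1-R^{-2}$. By the last inequality, the process stops at a set $J_1$ with $|J_1|\le t/2$. Repeat it from the empty set on the remaining positions to obtain $J_2$. By (3), one of the two final densities, say $\varphi$, satisfies $4h\|\varphi\|_2^2\ge\rho_{j+1}$. Define the subadditive function
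$$\Delta(s)=\|\varphi(\cdot+2s)-\varphi\|_2\,/\,\|\varphi\|_2 .$$
It has three properties.

First, adjoining an entry $s$ multiplies $\|\varphi\|_2^2$ by $1-\Delta(s)^2/4$. Hence $\Delta(u_i)\le2/R$ for $i\notin J_1\cup J_2$.

Second, $\Delta(s)\le1$ implies $\langle\varphi(\cdot+2s),\varphi\rangle\ge\frac12\|\varphi\|_2^2$, and the integral of this inner product over $s$ is $\frac12$. Hence $\{\Delta\le1\}$ has measure at most $4h/\rho_{j+1}$.

Third, $\Delta(s)\le\frac12$ for $|s|\le h/8$. To see this, replace the interval $[-h,h]$ in the definition of $\varphi$ by an interval of length $2|s|$, keeping the height $1/(2h)$, and call the resulting function $\psi$. Then $\varphi(\cdot+2s)-\varphi$ is a difference of two translates of $\psi\ge0$, while $\varphi$ dominates a sum of eight translates. Thus $\Delta(s)^2\le2/8$.

Let $V$ be a maximal subset of $\{s\in[-1,1]:\Delta(s)\le2/R\}$ whose points are more than $h$ apart, chosen by a fixed rule. Consider sums of $R'=\lfloor R/4\rfloor$ members of $V$. Advancing one summand at a time through $V$ produces $R'(|V|-1)+1$ sums that are more than $h$ apart, and $\Delta\le\frac12$ at each. Their $h/8$-neighborhoods are disjoint and lie in $\{\Delta\le1\}$. Consequently
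$$|V|\le1+\frac{16}{R'\rho_{j+1}}\le1+\frac{16d^{1/100}}{R'\rho_j}.$$

Let $J_0$ attain $\rho_j$, and put $J=J_0\cup J_1\cup J_2$, $w=u_J$, and $\delta=\delta_j$. Then $Q(w,\delta)\le\rho_j\le2d^{-1/10}$, and (2) follows. Entries of $v$ outside $J$ are within $2h\le\delta d^{-\alpha}$ of $V$.

In both cases the triple is determined by $O(d^{1/5})$ rounded numbers, the index $j$, and possibly a set from Lemma 2.1. This gives the bound on the size of the family. □

In the next two lemmas, $\theta$ is a random vector with at most $d$ independent coordinates. Each coordinate lies in any given interval of length $2\delta$ with probability at most $\rho$.

**Lemma 2.3.** *If $H$ is a flat of codimension at least $D$, then $\Pr(\operatorname{dist}(\theta,H)\le\delta/d)\le\rho^D$.*

*Proof.* Apply (C) to a $D$-dimensional subspace orthogonal to $H$, and condition on the coordinates outside the distinguished $D$. The event confines each distinguished coordinate to an interval of length $2\delta$. □

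For $0<r\le1$, call a set *$(D,r)$-thin* if it can be covered by at most $(3/r)^D$ sets of diameter at most $4r$. A subset of the unit ball that lies within distance $r$ of a flat of dimension less than $D$ is $(D,r)$-thin.

**Lemma 2.4.** *Let $X$ be a nonempty compact convex subset of the unit ball, and let $0\le\nu\le\delta r/(2d^2)$. The set*
$$X(\theta)=\{z\in X:\theta\cdot z\le\min_{z'\in X}\theta\cdot z'+\nu\}$$
*is $(D,r)$-thin except with probability at most $(9d^3\rho/r)^D$.*

*Proof.* By John's theorem, $X(\theta)$ contains an ellipsoid whose $d$-fold dilate contains $X(\theta)$. If fewer than $D$ semiaxes are as long as $r/d$, then $X(\theta)$ is thin. Otherwise it contains a $D$-ball of radius $r/d$. By (C), its projection on some set $L$ of $D$ coordinates then contains a ball of radius $r'=r/d^2$.

Fix $L$ and the coordinates of $\theta$ outside $L$. Cover the unit ball of $\mathbb R^L$ by at most $(9/r')^D$ sets of diameter $r'/2$. Suppose that two values $\theta$ and $\theta'$ yield balls with centers in the same set. The two projections then share a ball of diameter $r'$. For $u$ in this ball, put
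$$\psi(u)=\min\Big\{\sum_{l\notin L}\theta_lz_l:z\in X,\ z_L=u\Big\}.$$
Each of $\psi(u)+\theta_L\cdot u$ and $\psi(u)+\theta'_L\cdot u$ varies by at most $\nu$ on the ball. Hence $\|\theta_L-\theta_L'\|\le2\nu/r'\le\delta$. Each covering set thus accounts for probability at most $\rho^D$, and there are at most $d^D$ choices of $L$. □

## 3. Types of Exposed Bases

Let $\tau_s(x)$ be the norm of $x$ after its $s$ entries of largest absolute value have been deleted. Put
$$h(x)=\frac{\tau_k(x)}{3\sqrt k},\qquad q=\lceil d^{4/5}\rceil .$$
We first show that few constraints are nearly tight at a nearly feasible point.

**Lemma 3.1.** *The following is overwhelmingly likely. Let $s\in\{2q,d\}$, and let $x$ have at most $s$ nonzero entries. If $h(x)>0$ and $a_i\cdot x\le b_i+h(x)$ for all $i$, then at most $s\log^3d$ indices satisfy $a_i\cdot x>b_i-h(x)$.*

*Proof.* Let $N(x,t)$ count the indices with $a_i\cdot x>b_i+t$, and let $\bar N(x,t)$ be its expectation.

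Fix $x$ and write $h=h(x)$. Deal the entries of $x$, in order of decreasing absolute value, cyclically into $k$ groups. Each group has squared norm at least $\tau_k(x)^2/k=9h^2$. The noise in $a_i\cdot x$ is a combination, with weights at least $1$, of $kB$ independent signed sums, one for each group and each of the $B$ signs. By the Paley–Zygmund inequality, each sum is at most $-3h/2$ with probability at least $3/32$. When this happens, reversing its signs raises $a_i\cdot x$ by at least $3h$. Each reversal preserves the distribution, and $(29/32)^{kB}\le1/n$. Summing over $i$ gives
$$\bar N(x,-h)\le kB\,\bar N(x,h)+1.\tag{4}$$

Next we use symmetrization [19]. We claim that for a suitable $\Lambda=O(s\log d)$, with probability at least $1-e^{-s}$,
$$\bar N\le8N+\Lambda\quad\text{and}\quad N\le8\bar N+\Lambda\tag{5}$$
for all $t$ and all $x$ with at most $s$ nonzero entries. Let $N'$ be the count for an independent copy of $A$. If (5) fails at $(x,t)$, then by Chebyshev's or Markov's inequality, with conditional probability at least $\frac12$ one of $N,N'$ exceeds four times the other by at least $\Lambda/2$.

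Condition on the unordered pairs formed by each row and its copy. As $(x,t)$ varies, the $2n$ inequalities have $d^{O(s)}$ truth patterns. For a given pattern, the pairs with exactly one true inequality are assigned to $N$ or $N'$ by fair coins. The stated imbalance requires at least $\Lambda/2$ such pairs, with at most a fifth of them on one side. By Hoeffding's inequality this has probability at most $2e^{-0.09\Lambda}$. The claim follows.

If now $N(x,h)=0$, then (4) and (5) give $N(x,-h)=O(kB\Lambda)=O(s\log^2d)$. □

From here through Section 5, all deductions about bases are made on the event of Lemma 3.1. Probabilities are still computed in the original space.

**Lemma 3.2.** *If $x$ is a vertex and $\zeta=\tau_k(x)>0$, then at least $2q$ entries of $x$ have absolute value at least $\zeta/M^3$.*

*Proof.* Otherwise $\tau_{2q}(x)\le\zeta/M^2$. Let $x'$ retain the $2q$ largest entries of $x$. Then $h(x')\ge\zeta/(6\sqrt k)$, which exceeds every $|a_i\cdot(x-x')|$. Lemma 3.1 applies to $x'$, and each constraint tight at $x$ is among those that it counts. This gives $d\le2q\log^3d$, which is false. □

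We now define types, at a precision $\varepsilon<1$ with $\varepsilon\ge d^{-O(1)}$. Consider a dense basis $I$ with vertex $x$, and fix a multiplier $y$ for it. Let $S$ index the $k$ largest entries of $x$, and let $x^S$ agree with $x$ on $S$ and vanish elsewhere. Put
$$\zeta=\tau_k(x),\qquad z=(x-x^S)/\zeta .$$
Thus $z$ is a unit vector. Let $\beta_i$ be the result of rounding $\min\{(b_i-a_i\cdot x^S)/\zeta,\ 2M\}$ up to a multiple of $\varepsilon$. Let $\pi$ be the orthogonal projection on $E$, and choose $p$ within $\varepsilon$ of $\pi z$ from a fixed $\varepsilon$-net of the unit disk of $E$. The *type* of $I$ is $(S,\beta,p)$.

Given $S$ and the columns of $A$ indexed by $S$, the vector $\beta$ is determined by the position of $(1/\zeta,x^S/\zeta)\in\mathbb R^{k+1}$ in an arrangement of $O(nM/\varepsilon)$ hyperplanes. Hence there are $d^{O(\ell)}$ possible types. In every union bound over types, we first fix $S$ and condition on those columns. The list of types is then fixed, and the other columns retain their distribution.

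For a type and a set $J$ of rows, define
$$s_i(z')=\beta_i-a_i\cdot z',$$
$$\Omega=\{z':\|z'\|\le1,\ z'_S=0,\ \|\pi z'-p\|\le\varepsilon\},$$
$$X_J=\{z'\in\Omega:s_i(z')\ge0\text{ for all }i\notin J\}.$$
Given the type, $X_J$ depends only on the rows outside $J$. For a basis $I$ of this type,
$$z\in X_\emptyset,\qquad 0\le s_i(z)\le\varepsilon\quad(i\in I).\tag{6}$$
If $s_i(z)<M$, then $\beta_i$ was not truncated, and $b_i-a_i\cdot x\le\zeta s_i(z)$. With $h_0=1/(3\sqrt k)$, Lemma 3.1 therefore gives
$$\#\{i:s_i(z)<h_0\}\le d\log^3d.\tag{7}$$

Since $A^Ty\in E$, we have $|A^Ty\cdot(z-z')|\le2M\varepsilon$ for $z'\in\Omega$. By (6), it follows that $|\sum y_is_i(z')|\le3M\varepsilon$. Writing $\theta=A_J^Ty_J$ and $c_J=\sum_{i\in J}y_i\beta_i$, we obtain
$$\sum_{i\notin J}y_is_i(z')\le\theta\cdot z'-c_J+3M\varepsilon\qquad(z'\in\Omega).\tag{8}$$
Note also that $\theta\cdot z'\le c_J$ whenever $z'$ satisfies the constraints in $J$. Thus a few rows, weighted by their multipliers, form an objective function that $z$ nearly minimizes subject to the other rows.

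## 4. Structure of Vertices and Multipliers

Both theorems of this section become stronger as $\alpha$ increases, so in their proofs we assume $d^\alpha\ge M^3$. The constant $\alpha'$ is that of Lemma 2.2.

**Theorem 4.1.** *For each positive integer $\alpha$ there is $\delta_1\ge d^{-O(1)}$ for which the following is overwhelmingly likely. For every dense basis, the vector $z$ has $\alpha\ell$ entries that are $\delta_1$-dissociated.*

*Proof.* Take $\delta_1=d^{-\alpha'}$ and $\varepsilon=d^{-\alpha-\alpha'}$, and suppose that some dense basis $I$ violates the conclusion. Let $S'\supset S$ index the $q$ largest entries of $x$, and let $v$ consist of the entries of $z$ outside $S'$. These are at most $2d^{-2/5}$ in absolute value. By Lemma 3.2, at least $q$ of them have absolute value at least $M^{-3}$. Lemma 2.2 therefore supplies $(\delta,w,V)$, a set $J$ of columns, and $v'$. Here $\|w\|_1\le3d^{-1/5}$.

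Let $z'$ equal $v'$ outside $S'$, and on $S'$ let it be $z$ rounded toward zero to multiples of $\varepsilon$. Then $|a_i\cdot(z'-z)|\le\delta/2$ for all $i$, so (6) gives
$$|s_i(z')|\le\delta\qquad(i\in I).\tag{9}$$
Let $\hat a_i$ be $a_i$ with the lowest signs in the columns $J$ removed, and put
$$U=\{i:|\beta_i-\hat a_i\cdot z'|\le4d^{-1/5}\}.$$
Then $I\subset U$. Each $i\in U$ has $s_i(z)\le8d^{-1/5}<h_0$, so $|U|\le d\log^3d$ by (7).

For a given triple, there are at most $\exp(d^{0.9})|V|^d$ choices of the type, $S'$, $J$, and $z'$. Fix one, and condition on all signs except the removed ones. This determines $U$. If $|U|\le d\log^3d$, the probability that $d$ rows of $U$ satisfy the inequality in (9) is at most $(e\log^3d\cdot Q(w,\delta))^d$. By (2), the total probability is at most
$$\exp(d^{1/4}+d^{0.9})\,\big(e\log^3d\cdot d^{-1/20}\big)^d\le e^{-d}.\qquad\square$$

The corresponding statement for multipliers is harder. There may be about $(n/d)^d$ possible supports, and (2) cannot pay for so many. We shall show that the support is almost determined before the last signs are revealed.

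**Theorem 4.2.** *For each positive integer $\alpha$ there is $\delta_2\ge d^{-O(1)}$ for which the following is overwhelmingly likely. For every dense basis, each multiplier $y$ has $\alpha\ell$ entries that are $\delta_2$-dissociated.*

*Proof.* Put $\lambda_j=d^{-j/10}$ and choose the constants
$$G=\lceil10(\alpha+\alpha')\rceil,\quad R=4(\kappa+4\alpha+1),\quad j_0=50(\kappa+3)+1,\quad L=j_0+10RG.$$
Take $\delta_2=\varepsilon=\lambda_Ld^{-\alpha'}/M^4$, and suppose that $y$ violates the conclusion. Divide its support into the *classes*
$$Y_j=\{i:\lambda_{j+1}<y_i\le\lambda_j\},\qquad j\ge0.$$
A class is *large* if it has at least $\sqrt d$ members.

We use the following observation twice. Let $\mathcal Y$ be a fixed set of vectors $y'$ with $Q(y',\delta')\le\rho$. If $\|y-y'\|_\infty\le\delta'/M^3$, then $A^Ty'$ is within $\delta'/d$ of $E$. By Lemma 2.3, the probability that this happens for some $y'\in\mathcal Y$ is at most $|\mathcal Y|\rho^{d-2}$.

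*Step 1: at least $d/\log^2d$ entries of $y$ are as large as $M^{-5}$.* Otherwise, round $y$ down to multiples of $M^{-5}$. The result belongs to a fixed set of $e^{o(d)}$ vectors, each with an entry exceeding $\delta'=M^{-2}$. The observation, with $\rho=\frac12$, shows that this has probability at most $2^{-d/2}$.

*Step 2: fewer than $10R$ of $Y_0,\dots,Y_{L-1}$ are large.* Otherwise choose $R$ large classes whose indices differ by at least $10$, and take a group of $\lceil\sqrt d\rceil$ positions from each. By Lemma 2.1, $y$ is within $2\delta_2$ in each coordinate of a vector $y'$ from a fixed set of size $\exp(O(\log^2d))\,d^{(\kappa+4\alpha)d}$. Put $\delta'=\lambda_L/4$. Each entry of $y'$ in a group exceeds $\delta'$ plus the sum of all the entries in later groups. Condition on the signs outside the groups, and apply (E) to the groups in succession, from the largest entries down. This gives
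$$Q(y',\delta')\le d^{-R/4}=d^{-(\kappa+4\alpha+1)}.$$
By the observation, the probability of this case is at most $e^{-d}$.

*Step 3: choice of a class.* By Step 2 there is $j_1$, with $j_0\le j_1\le L-G$, such that none of $Y_{j_1},\dots,Y_{j_1+G-1}$ is large. Choose $j<j_1$ to maximize $|Y_j|(100\kappa+1)^j$, and put $N=|Y_j|$. Let $Y^+$ be the union of the classes before $Y_j$, and let $Y^-=Y_{j+1}\cup\dots\cup Y_{j_1+G-1}$. The choice of $j$ and Step 1 give
$$|Y^+|=O(N),\qquad|Y^-|\le\frac N{100\kappa}+G\sqrt d,\qquad d/\log^2d=O(N).\tag{10}$$
All entries of $y$ outside $Y^+\cup Y_j\cup Y^-$ are at most $\lambda_jd^{-\alpha-\alpha'}$.

Apply Lemma 2.2 to $y_{Y_j}/\lambda_j$. It supplies $(\delta,w,V)$, a set $J\subset Y_j$ of rows, and $v'$. Since $A^Ty\in E$ and $y$ has at most $d$ nonzero entries,
$$\operatorname{dist}\Big(A_J^Tw+\sum_{i\in Y_j\setminus J}v'_ia_i,\ \ E+\operatorname{span}\{a_i:i\in Y^+\cup Y^-\}\Big)\le\delta/d.\tag{11}$$
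Call the lowest signs in the rows $J$ and the columns outside $S$ *hidden*, and condition on all other signs. Delete the coordinates in $S$ from (11). Since $|Y^+|+N+|Y^-|\le d$, the subspace then has codimension at least $N-k-2$. For fixed $Y^+$, $Y_j$, $Y^-$, and $v'$, Lemma 2.3 bounds the conditional probability of (11) by
$$Q(w,\delta)^{N-k-2}\le Q(w,\delta)^N\,2^{(k+2)d^{1/5}}.\tag{12}$$

*Step 4: locating the support.* Let $\theta=A_J^Ty_J$. Let $\hat\theta$ be $\lambda_jA_J^Tw$ with the hidden signs removed. Then
$$\|\theta-\hat\theta\|\le\nu:=2\lambda_jd^{0.7},\qquad 3M\varepsilon\le\nu.$$
Consider the points $z'\in X_J$ for which at most $d\log^3d$ indices $i\notin J$ have $s_i(z')<h_0$. They form a compact set, which contains $z$ by (7). Let $z^\circ$ be the lexicographically first minimizer of $\hat\theta$ on this set, and put
$$U=\{i\notin J:s_i(z^\circ)<h_0\}.$$
Given the type, $j$, $J$, and $w$, the set $U$ does not depend on the hidden signs. Moreover $|U|\le d\log^3d$.

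We have $\theta\cdot z^\circ\le\theta\cdot z+2\nu\le c_J+2\nu$, so (8) yields
$$\sum_{i\notin J}y_is_i(z^\circ)\le3\nu .$$
The terms are nonnegative, and $y_i>\lambda_jd^{-0.1}$ on $Y^+\cup Y_j$. Hence at most $6d^{0.8}/h_0\le d^{0.85}$ members of $(Y^+\cup Y_j)\setminus J$ lie outside $U$.

Now fix $N$ and count the choices, using (10). There are $d^{o(N)}$ choices for the type, $j$, $J$, the triple, and the members outside $U$. Since $|U|=O(N\log^5d)$, there are $(\log d)^{O(N)}$ choices for $Y^+\cap U$ and $Y_j\cap U$. There are at most $d^{N/100+o(N)}$ choices for $Y^-$, and at most $|V|^N$ for $v'$. By (2) and (12), the total probability is at most
$$d^{-N/20+N/100+o(N)}.$$
Summing over the values of $N$ allowed by (10) completes the proof. □

## 5. Counting the Exposed Bases

*Proof of Theorem 1.1(i).* The order in which the constants are chosen matters.

Take $\alpha_1=\kappa+1$, and let $\delta_1\le1$ be given by Theorem 4.1. Put $r=\delta_1/(10M)$, and choose a constant integer $\alpha_0$ with $3/r\le d^{\alpha_0}$. Take
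$$\alpha_2=\kappa(\alpha_0+1)+\alpha_0+5,$$
and let $\delta_2\le1$ be given by Theorem 4.2. Form types at precision $\varepsilon=\delta_2r/M^4$. Finally put
$$D=C_1\ell,\qquad D'=(\alpha_0+1)D,$$
where the integer $C_1$ is chosen last. "Thin" will mean $(D,r)$-thin. We assume the conclusions of Theorems 4.1 and 4.2, and establish two claims. Each fails with probability at most $d^{O(\ell)-D}$, where the implied constant is independent of $C_1$.

*Claim 1. If $I$ is a dense basis, $T$ is disjoint from $I$, and $|T|\in\{0,D'\}$, then the set $X_T$ belonging to the type of $I$ is thin.*

Let $J\subset I$ index $\alpha_2\ell$ entries of $y$ that are $\delta_2$-dissociated, and put $\theta=A_J^Ty_J$. By (8), $\theta\cdot z'\ge c_J-3M\varepsilon$ on $X_{J\cup T}$. On the other hand, $\theta\cdot z'\le c_J$ on $X_T$.

Round $y_J$ to a vector $w$ of multiples of $\varepsilon$, and put $\theta'=A_J^Tw$. The entries of $w$ are $\delta_2/2$-dissociated. Every point of $X_T$ minimizes $\theta'$ on $X_{J\cup T}$ to within
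$$(3+2|J|)M\varepsilon\le M^2\varepsilon\le\frac{(\delta_2/2)\,r}{2d^2}.$$

For fixed type, $T$, $J$, and $w$, the coordinates of $\theta'$ outside $S$ are independent of each other and of $X_{J\cup T}$. By (1), they satisfy the hypothesis of Lemma 2.4 with $\delta=\delta_2/2$ and $\rho=d^{-\alpha_2}$. There are $d^{O(\ell)}$ choices of the type, $J$, and $w$. The claim therefore fails with probability at most
$$d^{O(\ell)}\,n^{D'}\,\big(d^{\alpha_0+4-\alpha_2}\big)^D\le d^{O(\ell)-D}.$$

*Claim 2. For each dense basis $I$, fewer than $D'$ indices $i\notin I$ satisfy $s_i(z)\le\delta_1/2$.*

Fix a type and a set $T$ of $D'$ rows, and condition on the other rows. If $X_T$ is thin, fix a covering of it by at most $d^{\alpha_0D}$ pieces of diameter at most $4r$. In each piece select, if possible, a point $z^*\in X_T$ having $\alpha_1\ell$ entries that are $\delta_1$-dissociated. By (1), the probability that $|s_i(z^*)|\le\delta_1$ for all $i\in T$ is at most $d^{-\alpha_1D'}$. The probability that this happens for some type, some $T$, and some selected point is at most
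$$d^{O(\ell)}\,n^{D'}\,d^{\alpha_0D}\,d^{-(\kappa+1)D'}\le d^{O(\ell)-D}.$$

Suppose that a basis violates Claim 2, and let $T$ consist of $D'$ offending indices. By Claim 1, $X_T$ is thin. By Theorem 4.1, the piece containing $z$ has a selected point $z^*$. Then $|s_i(z^*)|\le\delta_1/2+4rM\le\delta_1$ for all $i\in T$, which is the event just bounded. This proves Claim 2.

Choose $C_1$ so that the total failure probability is at most $d^{-\kappa}$. For each type that occurs, $X_\emptyset$ is covered by at most $d^{\alpha_0D}$ pieces of diameter at most $4r$. Suppose that two dense bases $I$ and $\tilde I$ of this type have their points $z$ and $\tilde z$ in the same piece. By (6),
$$s_i(z)\le\varepsilon+4rM\le\delta_1/2\qquad(i\in\tilde I).$$
By Claim 2, $\tilde I$ is thus a $d$-subset of a set that is determined by $I$ and has fewer than $d+D'$ members. So each piece accounts for at most $(2d)^{D'}$ bases. Multiplying by the numbers of pieces and types gives $d^{O(\ell)}$. □

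## 6. Computational Aspects

We return to the scaling of SH1–SH3. A run starts at a feasible basis optimal for $f$. Each pivot releases a constraint whose multiplier is about to become negative, and a ratio test supplies the replacement. Along the resulting edge the current $f_\mu$ is constant and $g-f$ increases. By *lexicographic tie-breaking* we mean that $b$ is replaced symbolically by $b+(t,t^2,\dots,t^n)$ for small $t>0$, and that the starting basis is feasible for this system.

Klee and Kleinschmidt [11] proved that no basis is repeated, however ties are broken, under the following condition.

**KK:** *No point of the line through $f$ and $g$ is a nonnegative combination of $d-2$ rows of $A$.*

The noise has finitely many outcomes, so almost every pair $(f,g)$ satisfies KK for all of them.

**Theorem 6.1.** *Assume SH1–SH3, with $C$, $\ell$, and $d\ge d_0$ as in Theorem 1.1. Each of the following holds with probability at least $1-d^{-\kappa}$.*

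- (i) *Every run with lexicographic tie-breaking makes at most $d^{C\ell}$ pivots.*
- (ii) *If KK holds, every run with arbitrary tie-breaking makes at most $d^{C\ell}$ pivots from vertices having more than $16\kappa\ell$ nonzero coordinates.*

*Proof.* Part (ii) is immediate from Theorem 1.1(i) and the absence of repetition.

For (i), choose one value of $t$ that is small enough for every outcome of the noise. Each coordinate of a basic solution is a nonzero polynomial in $t$, and so is the slack of each constraint outside the basis. Hence every vertex is nondegenerate and has $d$ nonzero coordinates, and we may assume $d>16\kappa\ell$. Each pivot strictly increases $g-f$, so no basis recurs. Apply Theorem 1.1(i) with the perturbed right-hand side. □

Because $b$ is arbitrary, the need for a starting basis is easily removed. We combine the constraint-by-constraint scheme of [1] with randomly perturbed artificial constraints, as in [20].

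**Theorem 6.2.** *Assume SH1 and SH2, and let $b$ and $c\ne0$ be fixed. There is a randomized procedure, consisting of at most $n$ Gass–Saaty runs, with the following property for large $d$. With probability at least $1-1/d$, it uses $d^{O(\ell)}$ pivots and either maximizes $c\cdot x$ subject to $Ax\le b$ or correctly reports infeasibility or unboundedness.*

*Proof.* Choose an orthonormal basis $u_1,\dots,u_d$ whose sum is a positive multiple of $c$. Form $d$ artificial rows by adding noise as in SH2 to the vectors $\sigma d^2u_j$. The noise matrix has operator norm at most $\sigma d$. Thus these rows are independent, and $c$ is a positive combination of them, because the normalized coefficients differ from $1$ by at most $\sqrt d/(d-1)$. Give the artificial rows a common right-hand side $\Lambda$ that is sufficiently large for every outcome. Then perturb all right-hand sides lexicographically.

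Let $P_i$ be defined by the artificial constraints and the first $i$ original ones. The artificial basis maximizes $c$ on $P_0$. Suppose that a basis maximizing $c$ on $P_i$ is known. If its vertex satisfies constraint $i+1$, keep it. Otherwise run the algorithm on $P_i$ with $f=c$ and $g=-a_{i+1}$. If the run never reaches the hyperplane of constraint $i+1$, the program is infeasible. If it does, the $d-1$ constraints of the current edge together with constraint $i+1$ form a basis maximizing $c$ on $P_{i+1}$.

At the end, set $t=0$. If all artificial multipliers vanish, the final vertex is optimal. Otherwise complementary slackness and the size of $\Lambda$ show that the program is unbounded.

The row $a_{i+1}$ is independent of the rows of $P_i$, and it is a multiple of $c$ with probability at most $2^{1-d}$. Condition on it, apply Theorem 6.1(i) with $\kappa+2$ in place of $\kappa$, and sum over the $n$ stages. □

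## 7. An Example with Many Pivots

The example has $b=(1,\dots,1)$, as in the shadow bound of [16]. Its unperturbed rows have norm at most $1$ whenever $\sigma\le1/(2\sqrt d)$.

**Theorem 7.1.** *Fix $0<\gamma\le1$. Let $d$ be sufficiently large, $n\ge d^{1+\gamma}$, $1\le B\le(\gamma/9)\log d$, and $\sigma>0$. There are independent functionals $f,g$ and a matrix $\bar A$, with entries at most $2\sigma$ in absolute value, for which the following holds under SH2 with probability at least $1-e^{-d/3}$. The polyhedron $\{x:Ax\le\mathbf 1\}$ is pointed, both functionals are bounded above on it, and every Gass–Saaty run from $f$ to $g$ visits at least*
$$d^{\gamma^2(\log d)/(72B)}$$
*vertices.*

*Proof.* Put $K=2^B$ and
$$m=\lfloor d^{\gamma/3}\rfloor,\qquad p=\Big\lfloor\frac{\gamma\log d}{9B}\Big\rfloor,\qquad q=2p+1.$$
We first construct a $q$-dimensional polyhedron $\Pi$ with a large shadow. Such polyhedra are known [2]. The short construction below uses the sawtooth approximation of a parabola, as in [22].

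The variables are $t_0,\dots,t_p\in[0,1]$ and $s_1,\dots,s_p$. Let $\chi_j(t)$ be $t$ for even $j$ and $1-t$ for odd $j$. Impose
$$s_i\ge2jm\,t_{i-1}-j^2+\chi_j(t_i)\qquad(1\le i\le p,\ 0\le j\le m).$$
In all there are at most $3pm$ inequalities. The displayed one is equivalent to
$$s_i-t_i+t_i^2-m^2t_{i-1}^2\ \ge\ \chi_j(t_i)^2-(mt_{i-1}-j)^2.\tag{13}$$
For two consecutive integers $j$ enclosing $mt_{i-1}$, the values $\chi_j(t_i)$ sum to $1$, and so do the distances $|mt_{i-1}-j|$. Hence the left side of (13) is nonnegative on $\Pi$. It can be made zero by taking $t_i$ to be the distance from $mt_{i-1}$ to the nearest even integer.

Define
$$u=\sum_{i=1}^pm^{-2i}(s_i-t_i)+m^{-2p}t_p .$$
Telescoping gives $u\ge t_0^2+m^{-2p}(t_p-t_p^2)\ge t_0^2$. If $t_0$ is a multiple of $m^{-p}$, the choices just described end with $t_p\in\{0,1\}$ and give $u=t_0^2$. Take $f=-u$ and $g=2t_0-u$, so that
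$$f_\mu\le\mu^2-(t_0-\mu)^2 .$$
When $\mu\in[0,1]$ is a multiple of $m^{-p}$, the maximum of $f_\mu$ is $\mu^2$ and is attained only where $t_0=\mu$. These $m^p+1$ optimal faces are pairwise disjoint.

Translate and dilate $\Pi$ so that it has the form $\{\xi:W_j\cdot\xi\le1\text{ for all }j\}$, with all entries of the $W_j$ at most $\sigma$ in absolute value. Select a point in each of the optimal faces. After reflecting coordinates, at least $2^{-q}m^p$ of the selected points are nonnegative.

Now regard $\mathbb R^q$ as the first $q$ coordinates of $\mathbb R^d$. Let $\sigma^*=\sigma(1-2^{-B})$ be the largest value of the noise. For each $j$, give $\bar A$ at least $8dK^q$ copies of the row
$$(W_j-\sigma^*\mathbf 1,\ 0).$$
This is possible because $K^q\le d^{\gamma/3}$ and $24pmd\,K^q\le n$. Any remaining rows are further copies.

The first $q$ entries of a perturbed copy never exceed those of $W_j$. Hence $(\xi,0)\in P$ for every nonnegative $\xi\in\Pi$.

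With probability $K^{-q}$, the first $q$ entries of a copy are exactly $W_j$. Except with probability $e^{-d}$, this happens for at least $4d$ copies. Their remaining parts are independent symmetric random vectors. If the origin is not in the convex hull of $4d$ such vectors, some hyperplane through the origin has them all strictly on one side. Counting the cells of a central arrangement, as in [21], bounds the probability of this by
$$2^{1-4d}\sum_{i<d}\binom{4d-1}{i}\le e^{-d/2}.$$
When the origin is in the convex hull, averaging the rows gives $W_j\cdot\xi\le1$ on $P$. If this occurs for every $j$, then $P$ projects into $\Pi$.

A perturbed row lies in a given proper subspace with probability at most $\frac12$. Since $n\ge8d$, the matrix $A$ has rank $d$ except with probability $e^{-d}$.

All these events hold with probability at least $1-e^{-d/3}$. Then $P$ is pointed, and at least $2^{-q}m^p$ of the functionals $f_\mu$ have nonempty, pairwise disjoint optimal faces on $P$. Every run visits a vertex of each. Finally,
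$$2^{-q}m^p\ge(m/8)^p\ge d^{\gamma p/4}\ge d^{\gamma^2(\log d)/(72B)}.\qquad\square$$

Perturbing $b$ in the same manner does not help. One raises its unperturbed entries by $\sigma^*$ and uses $K$ times as many copies, for which there is room. The selected points lie in a coordinate subspace of dimension $O(\ell)$, so the example uses exactly the sparse vertices that Theorem 1.1(i) sets aside.
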